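# A Short Proof of Finite Termination for Convergence Depth Control in Interior Point Methods

Claude

*Autonomous unpublished manuscript*

*Convergence depth control (CDC) stops an optimization run when its iterates have repeatedly made too little progress. Chen et al. showed, through seven lemmas, that CDC terminates a line search interior point method with the Fiacco-McCormick barrier strategy. This work gives a short proof under their assumptions. The main ones are bounded iterates, finitely solved barrier problems, a Newton step after each late barrier update, uniform bounds on the Newton matrices, and the Mangasarian-Fromovitz constraint qualification at one limit point of the approximate barrier solutions. A single inequality shows that the step after a barrier update tends to zero along a subsequence. Neither strict complementarity nor convergence of the iterates is needed. The adaptive barrier strategy is also treated, provided that the iterates converge or the active constraint gradients are linearly independent at their limit points.*

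**Keywords:** convergence depth control, interior point methods, finite termination, barrier parameter, constraint qualification

## Introduction

An optimization algorithm can spend most of its time on iterations that barely change the objective or the constraint violation. A stopping rule that detects this is useful in process optimization, provided that it is certain to take effect.

Wang et al. [1] introduced convergence depth control (CDC) as such a rule for reduced-Hessian successive quadratic programming. Chen et al. [2] adapted it to the interior point method of Wächter and Biegler [3,4]. Their main result, Theorem 1 of Ref. 2, states that under the Fiacco-McCormick barrier strategy the test for lack of progress is met arbitrarily many times, so that the run is terminated. Their Theorem 2 is the counterpart for the adaptive strategy of Nocedal et al. [5].

The proof of Theorem 1 in Ref. 2 is the only one we know. It bounds the Newton direction through the norms of inverse matrices, introduces an auxiliary step with the old barrier parameter, compares that step with the actual one, and distinguishes cases by the active set. It also relies on an $O(\mu)$ estimate for the distance to the solution, obtained by analogy with a lemma of Forsgren et al. [6].

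Estimates of this kind have been studied in detail. Under the Mangasarian-Fromovitz constraint qualification (MFCQ) and second-order conditions, Wright [7] obtained a distance of $O(\mu^{1/2})$ in general, and a distance of $O(\mu)$ and bounds on the step under strict complementarity. Wright and Orban [8] analyzed barrier minimizers, and Monteiro and Wright [9] analyzed algorithms for monotone complementarity problems, when strict complementarity fails. Gauvin [10] characterized MFCQ by the boundedness of the multiplier set, and Haeser et al. [11] studied the multipliers that interior point methods generate.

In this article, Theorem 1 of Ref. 2 is proved under the assumptions of that paper, without estimating any distance to a solution. The argument rests on a sign. Just after the barrier parameter is reduced, the vector $v-\mu X^{-1}e$ is nonnegative. Since the next iterate is also nonnegative, the contribution of this vector to the step is bounded by the complementarity gap, up to a vanishing term. The ingredients are familiar: the normalization argument associated with Gauvin's theorem, a centrality bound on $X^{-1}V$ as in Ref. 7, and the inequality behind weak duality. Our contribution is to combine them into a direct proof.

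The second section recalls the algorithm. The third section recalls CDC and contains the proofs. The fourth section examines a degenerate example, and the last section draws conclusions.

## Interior Point Methods

### Solving the barrier problem

Let $f:R^n\to R$ and $c:R^n\to R^m$ be continuously differentiable, and consider

$$\min_x\ f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge 0. \tag{1}$$

The barrier problem with parameter $\mu>0$ minimizes $f(x)-\mu\sum_i\ln x_i$ subject to $c(x)=0$. Iterates $(x,\lambda,v)$ satisfy $x>0$ and $v>0$. Superscripts count iterations, the subscript $i$ denotes a component, and $\|\cdot\|$ is the Euclidean norm.

We write $g=\nabla f(x)$, $A=\nabla c(x)\in R^{n\times m}$, $X=\mathrm{diag}(x)$, $V=\mathrm{diag}(v)$, and $e=(1,\dots,1)^T$. Let $W$ be a symmetric approximation of the Hessian of the Lagrangian, and let $H=W+X^{-1}V$. The Newton direction $d$ for the parameter $\mu$ solves

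$$Hd+A\lambda^+=-(g-\mu X^{-1}e),\qquad A^Td=-c. \tag{2}$$

We call a step *regular* if it has the form

$$x^+=x+ad,\qquad 0<a\le 1,\qquad x^+\ge(1-\tau)x, \tag{3}$$

where $\tau\in(0,1)$ is the constant of the fraction to the boundary rule. The choice of $a$ and the update of the multipliers will not matter. With

$$r=g+A\lambda-v,\qquad u=v-\mu X^{-1}e,$$

the first equation of (2) gives

$$z^THd=-z^T(r+u)\qquad\text{whenever }A^Tz=0. \tag{4}$$

### Updating the barrier parameter

The Fiacco-McCormick strategy keeps $\mu=\mu_j$ until it reaches an iterate $x^{t_j}$, the $j$th *approximate solution*, at which

$$\max\{\|r\|_\infty,\ \|XVe-\mu_je\|_\infty\}\le s_d\,\varepsilon_{\mu_j},\qquad \|c\|_\infty\le s_c\,\varepsilon_{\mu_j}. \tag{5}$$

The scaling factors are $s_d=1+(\|\lambda\|_1+\|v\|_1)/(m+n)$ and $s_c=1+\|x\|_1/n$. The tolerance and the next parameter are

$$\varepsilon_{\mu_j}=\min\{\varepsilon_{\max},\ \tau_\varepsilon\min\{\mu_j,\mu_j^{\theta_\varepsilon}\}\},\qquad \mu_{j+1}=\min\{\tau_\mu\mu_j,\ \mu_j^{\theta_\mu}\},$$

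with $\varepsilon_{\max},\tau_\varepsilon>0$, $\tau_\mu\in(0,1)$, $\theta_\mu\in(1,2)$, and $\theta_\varepsilon\in(1,2/\theta_\mu)$. We need only the immediate consequences

$$\mu_{j+1}\le\tau_\mu\mu_j,\qquad \mu_j\to0,\qquad \varepsilon_{\mu_j}=o(\mu_j). \tag{6}$$

The adaptive strategy [5] sets $\mu=\sigma x^Tv/n$ at each step, with a centering parameter $\sigma>0$. It monitors $\phi=\|r\|^2+\|XVe\|^2+\|c\|^2$. If $\phi_0,\dots,\phi_k$ are the values at the iterates accepted so far, the next accepted iterate must satisfy

$$\phi_{k+1}\le\kappa M_k,\qquad M_k=\max\{\phi_{k-l},\dots,\phi_k\},\qquad l=\min\{k,l^{\max}\}, \tag{7}$$

where $\kappa\in(0,1)$. When an adaptive step fails this test, the Fiacco-McCormick strategy is used until the test is passed.

## CDC Strategy and Related Properties

### CDC strategy

Let $\mu^t$ be the barrier parameter of the step that produces $x^t$. Because $x^t>0$, the feasibility error of Ref. 2 reduces to $\|c(x^t)\|$. The degree of progress is then

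$$\theta^t_{\rm prog}=S(\delta^t,\varepsilon_0),\qquad \delta^t=\max\Big\{\big|\|c(x^t)\|-\|c(x^{t-1})\|\big|,\ \big|f(x^t)-f(x^{t-1})\big|,\ \mu^t\Big\}, \tag{8}$$

where $\varepsilon_0\in(0,1)$, $\xi>0$, and

$$S(\delta,\varepsilon_0)=\frac{\tanh(\xi\log\delta/\log\varepsilon_0)}{\tanh\xi}.$$

The function $S$ is decreasing in $\delta$, and $S(\varepsilon_0,\varepsilon_0)=1$. Unless the run has already stopped with an acceptable convergence depth, the modified CDC stops it once $\theta^t_{\rm prog}\ge1$ has occurred more than $\eta$ times in total, for a prescribed $\eta$. The results below concern the infinite sequence generated when no stopping rule is applied.

### Properties of CDC

**Assumptions A.** These are the assumptions of Ref. 2, with the same labels. Condition (A0) records the setting used there (the preamble to Assumptions A, and Eqs. 35 and 40). The point $x^*$ in (A9) is the one specified in the proof of Lemma 4 of that paper. The set $R_{\rm inc}$ consists of the iterations at which (2) is treated as inconsistent.

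**(A0)** Each barrier problem yields an approximate solution $x^{t_j}$ after finitely many iterations. For large $j$, the step from $x^{t_j}$ is a regular step with parameter $\mu_{j+1}$.

**(A1)** The functions $f$, $c$ and their derivatives are bounded and Lipschitz continuous on an open set that contains the line search segments of all iterations outside $R_{\rm inc}$.

**(A2)** Outside $R_{\rm inc}$, $\|W\|\le M_W$.

**(A3)** Outside $R_{\rm inc}$, $z^THz\ge M_H\|z\|^2$ whenever $A^Tz=0$, where $M_H>0$.

**(A4)** Outside $R_{\rm inc}$, $\sigma_{\min}(A)\ge M_A>0$.

**(A5)** There is a $\theta_{\rm inc}>0$ such that no iteration with $\|c\|\le\theta_{\rm inc}$ belongs to $R_{\rm inc}$.

**(A6)** All iterates satisfy $\|x\|\le M_x$.

**(A9)** MFCQ holds at a limit point $x^*$ of $\{x^{t_j}\}$. That is, $A(x^*)$ has full column rank, and some vector $w$ satisfies $A(x^*)^Tw=0$ and $w_i>0$ whenever $x_i^*=0$.

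Ref. 2 also assumes (A7), linear independence of the active gradients at feasible limit points of the barrier iterations, and (A8), a condition on the restoration phase. Neither is needed for Theorem 1.

Fix an infinite set $J$ such that $x^{t_j}\to x^*$ for $j\in J$. In the next two lemmas, all quantities are evaluated at iteration $t_j$, and all limits are taken along $J$. By (A6), $s_c$ is bounded, so $c=o(\mu_j)$ by (5) and (6). By (A5), conditions (A1)–(A4) therefore apply for large $j$.

**Lemma 1.** *Under Assumptions A, the multipliers $(\lambda,v)$ are bounded along $J$.*

**Proof.** Otherwise there is a subsequence on which $s_d\to\infty$ and $(\lambda,v)/s_d\to(\bar\lambda,\bar v)\ne0$, with $\bar v\ge0$. Dividing the first inequality of (5) by $s_d$ and passing to the limit gives $A(x^*)\bar\lambda=\bar v$ and $x_i^*\bar v_i=0$ for all $i$. With $w$ from (A9),

$$0=w^TA(x^*)\bar\lambda=\sum_{i:\,x_i^*=0}w_i\bar v_i.$$

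Hence $\bar v=0$, and the full column rank of $A(x^*)$ gives $\bar\lambda=0$, a contradiction. ■

**Lemma 2.** *Under Assumptions A, $x^{t_j+1}-x^{t_j}\to0$ along $J$.*

**Proof.** By Lemma 1, $s_d$ is bounded. Thus (5) and (6) give $r\to0$ and $x_iv_i=\mu_j+o(\mu_j)$. For large $j$ it follows that $x_iv_i\ge\tau_\mu\mu_j\ge\mu_{j+1}$, and so

$$0\le u=v-\mu_{j+1}X^{-1}e\le v,\qquad \frac{v_i}{x_i}=\frac{v_i^2}{x_iv_i}=O(1/\mu_j). \tag{9}$$

Split $d=p+q$ orthogonally, with $A^Tp=0$ and $q$ in the range of $A$. Since $A^Tq=-c$, (A4) gives $\|q\|\le\|c\|/M_A=o(\mu_j)$. By (A2) and (9), $\|H\|=O(1/\mu_j)$. Therefore $Hq\to0$.

The new iterate $x+ap+aq$ is nonnegative, so $-ap\le x+\|q\|e$ componentwise. Using in turn (A3) with $a\le1$, Eq. 4 with $z=p$, and $0\le u\le v$, we obtain

$$
\begin{aligned}
M_H\|ap\|^2\ \le\ a\,p^THp\ &=\ -a\,p^T(r+Hq)-a\,p^Tu\\
&\le\ \|ap\|\,\|r+Hq\|+(x+\|q\|e)^Tv.
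\end{aligned}
\tag{10}
$$

The right side tends to zero, because $\|ap\|\le\|ad\|\le2M_x$, $v$ is bounded, and $r$, $Hq$, $q$, and $x^Tv$ all tend to zero. Hence $ad=ap+aq\to0$. ■

**Theorem 1.** *Let the Fiacco-McCormick strategy be used, and let Assumptions A hold. For every positive integer $N$ and every $\varepsilon>0$, there is an integer $T_1$ such that at least $N$ iterations $t\le T_1$ satisfy*

$$\theta^t_{\rm prog}\ge S(\varepsilon,\varepsilon_0). \tag{11}$$

*In particular, the modified CDC terminates the run for every $\eta$.*

**Proof.** Let $L$ be a Lipschitz constant for $f$ and $c$ in (A1). By Lemma 2 and (6),

$$\delta^{t_j+1}\le\max\{L\|x^{t_j+1}-x^{t_j}\|,\ \mu_{j+1}\}\to0\qquad(j\in J).$$

Since $S$ is decreasing, (11) holds for infinitely many $t$. Let $T_1$ be the $N$th of them. For the last assertion, take $\varepsilon=\varepsilon_0$ and $N>\eta$. ■

**Remark 1.** The statement of Theorem 1 in Ref. 2 omits $\mu^t$ from the maximum in (8). This can only increase $\theta^t_{\rm prog}$, so that version follows as well. The proof examines only the first step after each barrier update. All other iterations, including restoration steps, may be arbitrary subject to Assumptions A.

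The proof of the main theorem is now complete. We turn to its counterpart for the adaptive strategy.

**Assumptions B.** Conditions (B1) and (B2) are those of Ref. 2, and (B0) again records the setting.

**(B0)** Adaptive steps are regular, and each switch to the Fiacco-McCormick strategy yields an accepted iterate after finitely many iterations.

**(B1)** The centering parameters $\sigma$ are bounded.

**(B2)** Once $\phi$ is sufficiently small at an accepted iterate, the Fiacco-McCormick strategy is no longer invoked.

**Theorem 2.** *Let the adaptive strategy be used, and let (A1)–(A6) and Assumptions B hold. Suppose that either*

*(a) the sequence $\{x^t\}$ converges, or*

*(b) the gradients of the active constraints of (1) are linearly independent at every feasible limit point of $\{x^t\}$.*

*Then the conclusions of Theorem 1 hold.*

**Proof.** By (7), $M_k$ is nonincreasing and $M_{k+l^{\max}+1}\le\kappa M_k$, so $\phi_k\to0$. By (B0) and (B2), all late steps are regular adaptive steps between accepted iterates. Hence $r$, $c$, and $XVe$ tend to zero, and so does $\mu^t$ by (B1). By (A5), conditions (A1)–(A4) apply for large $t$. As in Theorem 1, it suffices to show that $x^{t+1}-x^t\to0$ along a subsequence. In case (a) this is immediate.

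In case (b), choose a limit point $\bar x$ with the largest number of positive components, and let $I=\{i:\bar x_i=0\}$. Pass to a subsequence with $x^t\to\bar x$ and $x^{t+1}\to\hat x$. By (3), $\hat x\ge(1-\tau)\bar x$. Thus $\hat x$ is positive wherever $\bar x$ is, and by maximality nowhere else. The vector $s=\hat x-\bar x=\lim ad$ therefore vanishes on $I$. Also $A(\bar x)^Ts=0$, since $A^T(ad)=-ac\to0$.

Let $z$ be the orthogonal projection of $s$ onto the subspace $\{y:A(x^t)^Ty=0,\ y_i=0\text{ for }i\in I\}$. By (b), the matrix defining this subspace tends to one of full rank. The projectors therefore converge, and $z\to s$.

For $i\notin I$, the component $x_i$ stays away from zero, so $v_i$, $v_i/x_i$, and $u_i$ tend to zero. Since $z$ vanishes on $I$, it follows that $z^Tu\to0$ and, by (A2), that $Hz$ is bounded. Now (A3) and (4) give

$$M_H\|z\|^2\le z^THz=(Hz)^T(z-ad)-a\,z^T(r+u)\to0.$$

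Hence $s=0$. ■

**Remark 2.** The proof of Theorem 2 in Ref. 2 passes from vanishing residuals to convergence of the iterates (Eq. 45 there) without further argument, and so amounts to case (a). Condition (b) is (A7) applied to the limit points of the whole sequence. If (A7) is understood to concern only runs with a fixed barrier parameter, then "(a) or (b)" is an additional hypothesis, and we do not claim Theorem 2 without it. Theorem 1 is not affected by this distinction.

## Illustrative Example

The following problem is adapted from Wright [7]:

$$\min\ \tfrac12x_1^2\quad\text{s.t.}\quad x_2-1=0,\quad x\ge0.$$

With the exact Hessian $W=\mathrm{diag}(1,0)$, conditions (A2)–(A4) hold with $M_W=M_H=M_A=1$, and MFCQ holds at every feasible point. The solution $x^*=(0,1)$ satisfies the second-order sufficient conditions but not strict complementarity.

Consider any run that satisfies Assumptions A. Lemma 1 applies to every convergent subsequence of approximate solutions, so $s_d$ is bounded. Then (5) gives $x_1-v_1=o(\mu_j)$ and $x_1v_1=\mu_j+o(\mu_j)$, whence $x_1^2=\mu_j+o(\mu_j)$.

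The distance from $x^{t_j}$ to $x^*$ is thus asymptotic to $\mu_j^{1/2}$. The $O(\mu_j)$ estimate used in Lemmas 4 and 6 of Ref. 2 is not available for this problem, whereas the proof of Theorem 1 given here applies unchanged.

## Conclusions

Under the assumptions of Chen et al., finite termination of CDC with the Fiacco-McCormick strategy follows from the boundedness of the multipliers and the single inequality (10). The proof needs no auxiliary iterate, no case analysis of the active set, and no estimate of the distance to a solution. It therefore also covers problems without strict complementarity. For the adaptive strategy, termination holds under (A1)–(A6) and Assumptions B if the iterates converge or the active gradients are linearly independent at their feasible limit points. The separate question of how well the convergence depth measures optimality (Theorem 3 of Ref. 2) has not been addressed here.

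## Literature Cited

1. Wang KX, Shao ZJ, Zhang ZJ, Chen ZQ, Fang XY, Zhou Z, Chen X, Qian JX. Convergence depth control for process system optimization. *Ind Eng Chem Res.* 2007;46:7729–7738.
2. Chen W, Shao Z, Wang K, Chen X, Biegler LT. Convergence depth control for interior point methods. *AIChE J.* 2010. DOI 10.1002/aic.12225.
3. Wächter A, Biegler LT. Line search filter methods for nonlinear programming: motivation and global convergence. *SIAM J Optim.* 2005;16:1–31.
4. Wächter A, Biegler LT. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Math Program.* 2006;106:25–57.
5. Nocedal J, Wächter A, Waltz RA. Adaptive barrier strategies for nonlinear interior methods. Research Report RC 23563, IBM T. J. Watson Research Center, 2005.
6. Forsgren A, Gill PE, Wright MH. Interior methods for nonlinear optimization. *SIAM Rev.* 2002;44:525–597.
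7. Wright SJ. Effects of finite-precision arithmetic on interior-point methods for nonlinear programming. *SIAM J Optim.* 2001;12:36–78. arXiv:math/0103102.
8. Wright SJ, Orban D. Properties of the log-barrier function on degenerate nonlinear programs. *Math Oper Res.* 2002;27:585–613.
9. Monteiro RDC, Wright SJ. Local convergence of interior-point algorithms for degenerate monotone LCP. *Comput Optim Appl.* 1994;3:131–155.
10. Gauvin J. A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming. *Math Program.* 1977;12:136–138.
11. Haeser G, Hinder O, Ye Y. On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods. arXiv:1707.07327.
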